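\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\mainmatter
\title{An Asymptotically Exact Mean-Square Small-Gain Theorem for Large LTI Networks with Independent, Temporally Correlated Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Small Gain Under Temporally Correlated Perturbations}
\institute{}
\maketitle

\begin{abstract}
In this paper, we prove a mean-square small-gain theorem for multiplicative noise that is correlated in time. The plant is a strictly proper linear time-invariant system on $N$ nodes, exponentially stable uniformly in $N$. Each ordered pair of nodes is joined by a link carrying $m$ stationary zero-mean gains, which may be correlated with one another and over time. The links are independent and identically distributed, with finite moments and summable autocorrelation. From the frequency response and the autocorrelation we form a compact operator $\T$. For any $\delta>0$ and all large $N$, the bound $\rho(\T)\le1-\delta$ implies mean-square and almost sure stability, provided the gains obey a decoupling inequality. The bound $\rho(\T)\ge1+\delta$ implies mean-square instability, provided their conditional covariance given all other times is bounded below. Both provisos hold for Gaussian gains with a positive definite spectrum, for which the instability is almost sure, and for nondegenerate finite Markov gains with positive transition probabilities. We then find the large-network stabilizability threshold of identical single-input single-output agents. For nonnegative autocorrelations, we express it through the unstable poles (assumed simple), the nonminimum phase zeros and the relative degree.
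\end{abstract}

\section{Introduction}

Multiplicative noise is a standard model of fading, packet loss and crosstalk in networked control. Its usefulness rests on the mean-square small-gain theorem \cite{lu,elia}, which decides stability by one spectral radius, computed from the frequency response of the plant and the variances of the noise. Many fundamental limits of stabilization are derived from this test (see, e.g., \cite{elia,qi}). In its original form it requires noises that are uncorrelated both across channels and across time. Bamieh and Filo \cite{bamieh} and Chen, Ding, Peng, Qi and Chen \cite{chen} removed the first requirement. The latter authors single out the lack of correlation as a basic limitation of the theory, and set the goal of stabilizability conditions under correlated noise. Their noise is still white in time, whereas real channels fade slowly and lose packets in bursts.

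Temporal correlation is a difficulty of a different kind, because the signal entering a channel now depends on the gain that multiplies it. For a single loop, second-order statistics no longer determine stability (see Example 1). Exact tests exist for special models. One is the random-delay channel of \cite{li}, whose responses to inputs applied at different instants are independent. Another is the Markov jump system \cite{costa}, for which the size of the test is exponential in the number of links.

Large networks offer a way around this obstacle. May \cite{may} studied large systems with constant random couplings, and Cohen and Newman \cite{cohen} studied couplings redrawn independently at each step. The closest work to ours is that of Ferraro et al.\ \cite{ferraro}, who obtain a stability threshold for first-order nodes with exponentially correlated couplings. They use dynamical mean-field theory \cite{scs}, a heuristic that lets the network size tend to infinity before the time horizon. Stability of an actual network concerns the opposite order of limits. Over an infinite horizon each link is reused indefinitely, and rare bursts of noise can dominate the second moment.

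In this paper, we show that a small-gain theorem nevertheless holds over the infinite horizon for every sufficiently large network. The links are all-to-all, independent and identically distributed, and satisfy Assumptions \ref{A1}--\ref{A3} below. The nominal plant may be any strictly proper, uniformly stable linear time-invariant (LTI) system, with heterogeneous nodes and deterministic couplings. The noise need not be Gaussian, and it enters the criterion only through its autocorrelation. The criterion is the spectral radius of an infinite block matrix whose central block, for one node, is the matrix of \cite{chen}. For identical scalar nodes it interpolates between the $\mathcal H_2$ and $\mathcal H_\infty$ small-gain conditions. For Gaussian noise it is also the threshold of almost sure stability. We then use it to solve the large-network output feedback stabilization problem for identical single-input single-output (SISO) agents with any number of simple unstable poles.

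The sufficiency proof combines the matrix concentration theory of \cite{bbvh,bvh} with a factorization of the return difference on Fock space. The necessity proof exploits the fact that the closed loop is affine in the noise of each instant. This lets us join finite windows at a cost independent of the network size.

Our notation is as follows. We write $\rho(\cdot)$ for the spectral radius, $\norm{\cdot}$ for the operator norm, and $|\cdot|$ for the Euclidean norm of a vector or array, so that $|Y|$ is the Frobenius norm of a matrix. The conjugate, transpose and conjugate transpose are $\bar Y$, $Y^\top$ and $Y^{\mathrm H}$, and a star marks the adjoint of an operator. The Kronecker and Hadamard products are $\otimes$ and $\circ$. The matrix units are $E_{ab}$, and $\tr_N=N^{-1}\tr$. Frequency integrals run over $[-\pi,\pi]$.

\section{Problem Formulation and Preliminaries}

Consider a network of $N$ nodes with $m$ channels each,
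\begin{equation}\label{eq:loop}
x(k+1)=Ax(k)+Be(k),\quad y(k)=Cx(k),\quad e(k)=d(k)+\Delta(k)y(k),
\end{equation}
where $d(k),e(k),y(k)\in\mathbb R^m\otimes\mathbb R^N$. The state dimension is arbitrary. For constants $c\ge1$ and $\alpha\in(0,1)$ we require
\begin{equation}\label{eq:class}
\norm{A^k}\le c\,\alpha^k\quad(k\ge0),\qquad \norm B\le c,\qquad\norm C\le c .
\end{equation}
Let $G(z)=C(zI-A)^{-1}B=\sum_{k\ge1}g(k)z^{-k}$. Its $N\times N$ block from channel $i'$ to channel $i$ is $G_{ii'}$, and its $m\times m$ block from node $b$ to node $a$ is $G^{ab}$. We speak of \emph{identical nodes} if $(A,B,C)=(A_0,B_0,C_0)\otimes I_N$, so that $G=G_0\otimes I_N$.

\subsection{Structured Multiplicative Uncertainty}

The link from node $b$ to node $a$ carries a vector of gains $\eta^{ab}(k)\in\mathbb R^m$, and
\begin{equation}
\Delta(k)=\diag(\Delta_1(k),\dots,\Delta_m(k)),\qquad
\Delta_i(k)=\frac1{\sqrt N}\big[\eta_i^{ab}(k)\big]_{a,b=1}^N .
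\end{equation}
The scaling keeps the noise power received by a node independent of $N$. For $N=1$ this is the diagonal structure of \cite{chen}.

\begin{assumption}\label{A1}
The $\eta^{ab}$ are independent copies of a strictly stationary zero-mean process $\{\eta(k)\}_{k\in\mathbb Z}$ with finite moments of all orders. The autocorrelation $\Pi(k)=\E[\eta(k)\eta(0)^\top]$ satisfies $\sum_k\norm{\Pi(k)}<\infty$.
\end{assumption}

\begin{assumption}\label{A2}
For each $L\ge1$ there is $q\in[1,\infty)$ such that the blocks $\zeta_s=(\eta(sL),\dots,\eta(sL+L-1))$ satisfy
\begin{equation}\label{eq:dec}
\E\prod_{s}f_s(\zeta_s)\le\prod_s\big(\E f_s(\zeta_s)^q\big)^{1/q}
\end{equation}
for every finite family of nonnegative measurable functions $f_s$.
\end{assumption}

\begin{assumption}\label{A3}
There is $\varepsilon>0$ such that $\mathrm{Cov}\big(\eta(0)\mid\eta(l),\,l\ne0\big)\ge\varepsilon I$ almost surely.
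\end{assumption}

Assumption \ref{A2} says that the noise forgets its past, and is used only to prove stability. Assumption \ref{A3} says that the present gains cannot be interpolated without error, and is used only to prove instability. We write $\Phi(\omega)=\sum_k\Pi(k)e^{-j\omega k}$ and fix $\beta$ with $0\le\Phi(\omega)\le\beta I$.

\begin{lemma}\label{lem:ex}
Under Assumption \ref{A1}, Assumptions \ref{A2} and \ref{A3} hold in both of the following cases:

(i) $\eta$ is Gaussian and $\Phi(\omega)>0$ for all $\omega$;

(ii) $\eta(k)$ is a function of the state at time $k$ of a stationary finite Markov chain with positive transition probabilities, and $\Pi(0)>0$.
\end{lemma}

\noindent{\em Proof.}
(i) By continuity $\Phi\ge\varepsilon I$ for some $\varepsilon>0$. Thus $\eta$ is the sum of a Gaussian process and an independent white noise of covariance $\varepsilon I$, which gives Assumption \ref{A3}. By \cite{cdp}, \eqref{eq:dec} holds for jointly Gaussian vectors whose joint covariance is at most $q$ times its block diagonal part. We may therefore take $q=\beta/\varepsilon$.

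(ii) Let $p_0$ be the least transition probability. Given the chain at all other times, each state has probability at least $p_0^2$ at time $0$. The conditional covariance is then at least $p_0^2\Pi(0)$, and this bound survives conditioning on less information. Next, consecutive blocks of $L$ states form a finite chain with a positive transition matrix $P$. By \cite{ag}, such a chain is hypercontractive: $\norm{Pf}_{L^2}\le\norm f_{L^t}$ for some $t\in(1,2)$, with respect to the stationary law. With $1/q=1/t-1/2$, H\"older's inequality gives $\norm{f\,Pf'}_{L^t}\le\norm f_{L^q}\norm{f'}_{L^t}$. Iterating this yields \eqref{eq:dec}.
\hfill$\blacksquare$

\subsection{Mean-Square Stability}

\begin{definition}
The system \eqref{eq:loop} is mean-square stable if, for $x(0)=0$ and every input $d$ independent of $\Delta$ with $\sup_k\E|d(k)|^2<\infty$, the sequences $\E|y(k)|^2$ and $\E|e(k)|^2$ are bounded.
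\end{definition}

The transition matrix and the impulse response of the closed loop are
\[
\Psi(k,l)=(A+B\Delta(k-1)C)\cdots(A+B\Delta(l)C),\qquad H(k,l)=C\Psi(k,l+1)B,
\]
where $\Psi(l,l)=I$. On the Hilbert space of $m\times m$ matrix functions with inner product $\langle X,X'\rangle=\frac1{2\pi}\int\tr(X^{\mathrm H}X')\,\mathrm d\omega$, define
\begin{align*}
(\mathcal GX)(\omega)&=\frac1N\sum_{a,b}G^{ab}(e^{j\omega})X(\omega)G^{ab}(e^{j\omega})^{\mathrm H},\\
(\mathcal SX)(\omega)&=\frac1{2\pi}\int\Phi(\omega-\theta)\circ X(\theta)\,\mathrm d\theta,
\qquad\qquad \T=\mathcal S\mathcal G .
\end{align*}
The operator $\mathcal S$ multiplies the $k$th Fourier coefficient entrywise by $\Pi(k)$. It is self-adjoint and Hilbert--Schmidt, and it is bounded from $L^2$ to $L^\infty$. In Fourier coordinates, $\T$ is the block matrix
\begin{equation}\label{eq:T}
\T=\Big[\diag\big(\vect\Pi(k)\big)\,\Gamma(k-l)\Big]_{k,l\in\mathbb Z},\quad
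\Gamma(k)=\frac1{2\pi N}\sum_{a,b}\int\bar G^{ab}\otimes G^{ab}\,e^{j\omega k}\,\mathrm d\omega .
\end{equation}
Since $\T$ is compact, $\rho(\T)$ is the limit of the spectral radii of the finite sections of \eqref{eq:T}, whose sizes do not involve $N$. For white noise only the block $k=l=0$ matters, and for $N=1$ that block is the matrix in \cite[Theorem 1]{chen}.

For $r>\alpha$, let $\mathcal G_r$ and $\T_r$ be the operators of the plant $(A/r,B/r,C)$. Its transfer function is $G(rz)$, and its closed-loop transition matrix is $r^{l-k}\Psi(k,l)$.

\section{Main Results}

We first prove the small-gain theorem, and then apply it to stabilization.

\subsection{A Small-Gain Theorem for Temporally Correlated Uncertainties}

\begin{theorem}\label{thm:main}
Fix $m$, $c$, $\alpha$, numbers $\delta>0$ and $p\ge4$, and a process $\eta$ satisfying Assumption \ref{A1}. There is $N_0$ such that the following hold for every $N\ge N_0$ and every plant satisfying \eqref{eq:class}.

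(i) Under Assumption \ref{A2}, if $\rho(\T)\le1-\delta$, then $\E\norm{\Psi(k,0)}^p$ decays exponentially in $k$. In particular, the system is mean-square stable and almost surely exponentially stable.

(ii) Under Assumption \ref{A3}, if $\rho(\T)\ge1+\delta$, then $\E|H(k,0)|^2$ grows exponentially along an arithmetic progression. In particular, the system is not mean-square stable.

(iii) If in (ii) the process $\eta$ is Gaussian, then $\lim_k k^{-1}\log\norm{\Psi(k,0)}>0$ almost surely.
\end{theorem}

\medskip\noindent{\em Proof.}
If a statement failed, it would fail along a sequence of plants with $N\to\infty$. It thus suffices to prove each statement, for large $N$, along a subsequence of any given sequence. The numbers $\tr_N(g_{i_1i_2}(k)g_{i_3i_4}(l)^\top)$ are bounded by $c^6\alpha^{k+l-2}$, so we may assume that all of them converge. Then, for every $r>\alpha$, $\T_r$ converges in Hilbert--Schmidt norm to an operator $\T_r^\infty$ that depends continuously on $r$. The spectral radius is continuous on compact operators, so $\rho(\T_r)\to\rho(\T_r^\infty)$, and the limit is continuous in $r$. Below, the constants in $O(\cdot)$ may depend on a fixed window length $L$, but not on $N$.

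We regard an operator $Y$ on $\ell^2(\mathbb Z;\mathbb C^{mN})$ as a matrix of $N\times N$ blocks $Y_{\mu\nu}$, indexed by channel--time pairs $\mu=(i,k)$ and $\nu=(i',l)$. Put $\eta_\mu=\eta_i(k)$, $\Delta_\mu=\Delta_i(k)$ and $\Pi_{\mu\nu}=\E[\eta_\mu\eta_\nu]$. Let $\bD=\diag(\Delta_\mu)$, let $\bG$ be convolution with $g$, and define
\[
\mathcal E(Y)_{\mu\nu}=\Pi_{\mu\nu}\tr_N(Y_{\mu\nu})\,I_N .
\]
If $Y$ is time-invariant with symbol $X\otimes I_N$, then
\begin{equation}\label{eq:symb}
\begin{aligned}
&\mathcal E(\bG Y\bG^\top)\ \text{ has symbol }\ (\mathcal S\mathcal GX)\otimes I_N,\\
&\mathcal E(\bG^\top Y\bG)\ \text{ has symbol }\ (\mathcal S\mathcal G^*X)\otimes I_N .
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Sufficiency.}
We compare the noise with a free model (see \cite{ms} for background). Take the full Fock space over the complex $L^2$ span of the variables $\eta^{ab}_\mu$. Its creation operators satisfy $\ell(f)^*\ell(f')=\E[ff']\,I$ for real $f,f'$. For real orthonormal $f_s$, the operators $\ell(f_s)+\ell(f_s)^*$ form a free semicircular family. Define block diagonal operators $\Lambda_\pm$ by
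\[
(\Lambda_+)_{\mu\mu}=\frac1{\sqrt N}\sum_{a,b}E_{ab}\otimes\ell(\eta_\mu^{ab}),\qquad
(\Lambda_-)_{\mu\mu}=\frac1{\sqrt N}\sum_{a,b}E_{ab}\otimes\ell(\eta_\mu^{ab})^* ,
\]
and let $\bD^{\mathrm f}=\Lambda_++\Lambda_-$. Splitting an operator in this way to bound its products is an idea that goes back to Haagerup \cite{haagerup}. For a deterministic bounded $Y$, direct multiplication gives
\begin{equation}\label{eq:fock}
\Lambda_+^*Y\Lambda_+=\Lambda_-Y\Lambda_-^*=\mathcal E(Y),\qquad
(\Lambda_-Y\Lambda_+)_{\mu\nu}=\frac1N\,\Pi_{\mu\nu}\,(Y_{\mu\nu})^\top .
\end{equation}
In particular $\norm{\Lambda_\pm}\le\sqrt\beta$. We need two supporting lemmas. The first combines the spectral inclusion theorem of \cite{bbvh} with the spectral universality theorem of \cite{bvh}.

\begin{lemma}[\cite{bbvh,bvh}]\label{lem:bvh}
Let $W=W_0+\sum_sW_s$ be a symmetric $n\times n$ matrix, where $W_0$ is deterministic and the $W_s$ are independent, symmetric and centered, with $\norm{W_s}\le R$. Let $\sigma^2=\norm{\E(W-W_0)^2}$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. Write the Gaussian matrix with the same mean and covariance as $W_0+\sum_s A_s\gamma_s$, with independent standard normal $\gamma_s$. Obtain $W^{\mathrm f}$ by replacing the $\gamma_s$ with a free semicircular family. Then, for $t\ge0$, with probability at least $1-2ne^{-t}$, every eigenvalue of $W$ lies within a universal constant times
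\[
\sqrt{v\sigma}\,(\log n)^{3/4}+v\,t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt
\]
of the spectrum of $W^{\mathrm f}$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
Fix $L$, $M\ge1$ and $\theta>0$, and restrict $\bD$ and $\bD^{\mathrm f}$ to the times $0,\dots,L-1$. Let $Y_0,Y_1$ be real deterministic matrices with $\norm{Y_1}=O(1)$, and put $V=Y_0+\bD^{\mathrm f}Y_1$. Under Assumption \ref{A1}, with probability $1-O(N^{-M})$, every singular value of $Y_0+\bD Y_1$ lies within $\theta$ of the spectrum of $\left[\begin{smallmatrix}0&V\\V^*&0\end{smallmatrix}\right]$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:transfer}.}
Let $\zeta\in\mathbb R^{mL}$ collect the gains of one link, and put $M'=M+2$. Let $\Omega$ be the union of $\{|\zeta|>N^{1/4}\}$ and an independent event of probability $N^{-M'}$. Since all moments are finite, $N^{-M'}\le\mathbb P(\Omega)=O(N^{-M'})$, and
\[
\E[|\zeta|^2\mid\Omega]\le\big(N^{M'}\E|\zeta|^{4M'}\big)^{1/(2M')}=O(N^{1/2}).
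\]
On $\Omega$, replace $\zeta$ by $\E[\zeta\mid\Omega]+\mathrm{Cov}(\zeta\mid\Omega)^{1/2}w$, where $w$ is a vector of independent random signs. The new vector has the same mean and covariance as $\zeta$, and its norm is $O(N^{1/4})$. Doing this independently on all links changes $\bD$ with probability $O(N^{-M})$.

Now apply Lemma \ref{lem:bvh} to the symmetric dilation of $Y_0+\bD Y_1$, with one summand per link. Here $n=2LmN$, $\sigma=O(1)$, $v=O(N^{-1/2})$ and $R=O(N^{-1/4})$. The choice $t=(\log N)^2$ proves the lemma.
\hfill$\square$

\medskip
Taking $Y_0=0$ and $Y_1=I$ shows that $\norm\bD\le2\sqrt\beta+1$ on the window, with probability $1-O(N^{-M})$ for every $M$. Every moment of the Frobenius norm is polynomial in $N$. Hence, under Assumption \ref{A1} alone,
\begin{equation}\label{eq:mom}
\sup_N\E\norm{\Delta(k)}^s<\infty\qquad\text{for every }s>0 .
\end{equation}

Suppose now that $\rho(\T_1^\infty)\le1-\delta$. Choose $r\in(\alpha,1)$ with $\rho(\T^\infty_r)<1$. Some power of $\T_r^\infty$ has norm below $1/2$, and so does the same power of $\T_r$ for large $N$. Thus $\norm{\T_r^n}$ decays geometrically in $n$, uniformly in large $N$.

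Let $\bG_r$ be the convolution operator of $G(rz)$. By \eqref{eq:symb} and \eqref{eq:fock}, the operator $(\Lambda_-\bG_r)^n\big((\Lambda_-\bG_r)^n\big)^*$ has symbol
\[
\big(\mathcal S\mathcal G_r\T_r^{\,n-1}I\big)\otimes I_N ,
\]
and the operator $\big((\Lambda_+\bG_r)^n\big)^*(\Lambda_+\bG_r)^n$ has symbol
\[
G(re^{j\omega})^{\mathrm H}\Big[\big(\mathcal S(\T_r^*)^{n-1}I\big)\otimes I_N\Big]G(re^{j\omega}).
\]
Because $\mathcal S$ is bounded from $L^2$ to $L^\infty$, both $\norm{(\Lambda_\pm\bG_r)^n}^2$ are at most a constant times $\norm{\T_r^{\,n-1}}$. Therefore $\sum_{n\ge0}\norm{(\Lambda_\pm\bG_r)^n}\le c_0$, with $c_0$ independent of large $N$.

Restrict all operators to the times $0,\dots,L-1$. They are causal, so restriction commutes with products. The restricted operators $I-\Lambda_\pm\bG_r$ thus have inverses of norm at most $c_0$, \emph{for every $L$}. By the last identity in \eqref{eq:fock}, the return difference factors up to a small error:
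\begin{equation}\label{eq:factor}
I-\bD^{\mathrm f}\bG_r=(I-\Lambda_-\bG_r)(I-\Lambda_+\bG_r)-\Lambda_-\bG_r\Lambda_+\bG_r ,
\end{equation}
where the last term has norm $O(1/N)$. For large $N$, the left side has an inverse of norm at most $2c_0^2$. Lemma \ref{lem:transfer} then gives $\norm{(I-\bD\bG_r)^{-1}}\le4c_0^2$ with probability tending to one.

In the scaled loop with $d=0$, we have $e=(I-\bD\bG_r)^{-1}\bD y_0$ on the window, where $y_0(k)=C(A/r)^kx(0)$. Since $r>\alpha$, the maps $x(0)\mapsto y_0$ and $(x(0),e)\mapsto x(L)$ are bounded independently of $L$ and $N$. So there is $c_1$, independent of $L$, such that
\[
\mathbb P\big(\norm{\Psi(L,0)}\le c_1r^L\big)\to1\qquad(N\to\infty).
\]
Fix $L$ with $c_1r^L\le1/4$, and take $q$ from Assumption \ref{A2}. By \eqref{eq:mom}, all moments of $\norm{\Psi(L,0)}$ are bounded in $N$. Hence $\E\norm{\Psi(L,0)}^{pq}\le2^{-pq}$ for large $N$.

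Inequality \eqref{eq:dec} holds with the same $q$ for the joint process of all links, as one sees by applying it to one link at a time with the others held fixed. For $k=JL+l$ with $0\le l<L$, submultiplicativity now gives
\[
\E\norm{\Psi(k,0)}^p\le2^{-pJ}\big(\E\norm{\Psi(l,0)}^{pq}\big)^{1/q}.
\]
Almost sure exponential decay follows from the Borel--Cantelli lemma. Since $p\ge4$, both $H(k,l)$ and $\Delta(k)H(k,l)$ decay exponentially in $k-l$ in mean square. Minkowski's inequality applied to $y(k)=\sum_{l<k}H(k,l)d(l)$ then gives mean-square stability. This proves (i).

\medskip\noindent\textbf{Necessity.}
We first find one window over which the loop amplifies strongly, and then join many such windows. Fix a channel $i$. Let $Y_0$ be the orthogonal projection onto the block $(i,0)$, and let $Y_{n+1}=\mathcal E(\bG Y_n\bG^\top)$. Define the nonnegative numbers
\[
h_i^{(n)}(L)=\tr_N\big(\bG Y_n\bG^\top\big)_{(i,L),(i,L)},\qquad h_i(L)=\sum_{n\ge0}h_i^{(n)}(L).
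\]
Strict causality gives $h_i^{(n)}(L)=0$ for $n\ge L$.

\begin{lemma}\label{lem:ladder}
(a) For fixed $L$, the variable $Z=|H_{ii}(L,0)|^2/N$ has mean $h_i(L)+O(N^{-1/2})$ and variance $O(1/N)$.

(b) For $r>\alpha$ and $n\ge1$,
\begin{equation}\label{eq:trace}
0\le\tr\T_r^{\,n+1}\le\beta\sum_i\langle E_{ii},\mathcal G_r\T_r^{\,n}E_{ii}\rangle
=\beta\sum_{i}\sum_Lr^{-2L}h_i^{(n)}(L).
\end{equation}
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:ladder}.}
(a) We use the standard loop equation of random matrix theory. Let $V$ be a product of a fixed number of factors, each of which is some $\Delta_\mu$, some $\Delta_\mu^\top$, or a deterministic matrix of norm $O(1)$. Differentiation with respect to a gain replaces a factor by a rank-one matrix of norm $N^{-1/2}$. By \eqref{eq:mom}, resampling one link therefore changes $\tr_NV$ by $O(N^{-3/2})$ in $L^2$. The Efron--Stein inequality gives $\mathrm{Var}(\tr_NV)=O(1/N)$.

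Next, $\tr_N(\Delta_\mu V)=N^{-3/2}\sum_{a,b}\eta_\mu^{ab}V_{ba}$. Second derivatives of $V_{ba}$ are $O(1/N)$ in every $L^s$, so Taylor expansion in the gains of the link $(a,b)$ yields
\[
\E[\eta^{ab}_\mu V_{ba}]=\sum_\nu\Pi_{\mu\nu}\,\E\big[\partial V_{ba}/\partial\eta_\nu^{ab}\big]+O(1/N).
\]
Sum over $a,b$. A factorization $V=V_1\Delta_\nu V_2$ contributes $N^{-2}\Pi_{\mu\nu}\E\tr(V_1V_2^\top)$, which is $O(1/N)$. A factorization $V=V_1\Delta_\nu^\top V_2$ contributes $\Pi_{\mu\nu}\E[\tr_NV_1\tr_NV_2]$. With the variance bound, we obtain
\begin{equation}\label{eq:sd}
\E\tr_N(\Delta_\mu V)=\sum_{V=V_1\Delta_\nu^\top V_2}\Pi_{\mu\nu}\,\E[\tr_NV_1]\,\E[\tr_NV_2]+O(N^{-1/2}).
\end{equation}
In particular, if a product has random factors and they are all transposed or all untransposed, its mean normalized trace is $O(N^{-1/2})$.

Let $P=P_n\Delta_{\mu_n}\cdots P_1\Delta_{\mu_1}P_0$ and $Q=Q_{n'}\Delta_{\nu_{n'}}\cdots Q_1\Delta_{\nu_1}Q_0$, with bounded deterministic $P_s,Q_s$. Apply \eqref{eq:sd} to the factor $\Delta_{\mu_1}$ of $\tr_N(PQ^\top)$. By the last remark, only its pairing with $\Delta_{\nu_1}^\top$ survives. By induction,
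\[
\E\tr_N(PQ^\top)=\mathbf 1_{\{n=n'\}}\prod_{s=0}^n\tr_N(P_sQ_s^\top)\prod_{s=1}^n\Pi_{\mu_s\nu_s}+O(N^{-1/2}).
\]
The matrix $H_{ii}(L,0)$ is the block $((i,L),(i,0))$ of $\sum_n\bG(\bD\bG)^n$, which is a finite sum of such products. Summing the last formula over pairs of products gives $h_i(L)$.

(b) By scaling we may take $r=1$. Summing $Y_0$ over all time shifts gives the operator with symbol $E_{ii}\otimes I_N$. The equality in \eqref{eq:trace} thus follows from time invariance and \eqref{eq:symb}, all sums being absolutely convergent.

Let $\mathcal G_\omega$ be the action of $\mathcal G$ at frequency $\omega$, and let $\mathcal S_\omega X=\Phi(\omega)\circ X$. These are linear maps on $\mathbb C^{m\times m}$, and
\[
\tr\T^{n+1}=\int\tr\big(\mathcal S_{\omega_0-\omega_n}\mathcal G_{\omega_n}\mathcal S_{\omega_n-\omega_{n-1}}\cdots\mathcal S_{\omega_1-\omega_0}\mathcal G_{\omega_0}\big)\prod_{s=0}^n\frac{\mathrm d\omega_s}{2\pi}.
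\]
Each factor has the form $X\mapsto\sum_sK_sXK_s^{\mathrm H}$. Maps of this form are closed under composition and have trace $\sum_s|\tr K_s|^2\ge0$. The map $X\mapsto(\beta I-\Phi(\omega))\circ X$ also has this form. So replacing the first factor by $X\mapsto\beta I\circ X$ can only increase the integral, and this replacement produces the middle term of \eqref{eq:trace}.
\hfill$\square$

\medskip
Suppose now that $\rho(\T_1^\infty)\ge1+\delta$, and choose $r>1$ with $\rho(\T_r^\infty)>1$. Along our subsequence each $h_i^{(n)}(L)$ converges; denote the limit of $h_i(L)$ by $h_i^\infty(L)$. For fixed $n$, \eqref{eq:trace} passes to the limit by dominated convergence. Every Hilbert--Schmidt operator $\mathcal K$ satisfies $\limsup_n|\tr\mathcal K^n|^{1/n}=\rho(\mathcal K)$, by Lidskii's theorem. Summing \eqref{eq:trace} over $n$ therefore gives $\sum_{i,L}r^{-2L}h_i^\infty(L)=\infty$. Since $r>1$, we can fix $i$ and $L\ge2$ with
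\begin{equation}\label{eq:h}
h:=h_i^\infty(L)\ge32/\varepsilon .
\end{equation}
Put $Z_s=|H_{ii}(sL,(s-1)L)|^2/N$. This variable depends only on the noise at the times in $I_s=\{(s-1)L+1,\dots,sL-1\}$. By Lemma \ref{lem:ladder}(a),
\begin{equation}\label{eq:bad}
\mathbb P(Z_s<h/2)=O(1/N).
\end{equation}

The next lemma joins the windows. Let $\xi(k)\in\mathbb R^{mN^2}$ collect all gains at time $k$. For a set $U$ of times, let $\partial_UF$ be the array of all mixed derivatives of $F$ taken with respect to one coordinate of $\xi(k)$ for each $k\in U$.

\begin{lemma}\label{lem:glue}
Let Assumptions \ref{A1} and \ref{A3} hold. Let $F$ be an array-valued function of finitely many $\xi(k)$ that is affine in each of them separately.

(a) For every finite $U$, $\E|F|^2\ge\varepsilon^{|U|}\,\E|\partial_UF|^2$.

(b) Let $F^0$ be obtained from $F$ by substituting deterministic vectors $\xi^0(k)$ at the times $k$ in a finite set $S$. Then
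\[
\E|F|^2\ge\E\Big[\,|F^0|^2\prod_{k\in S}\big(2+2|\xi(k)-\xi^0(k)|^2/\varepsilon\big)^{-1}\Big].
\]

(c) If $\eta$ is Gaussian, then $\E\log|F|^2\ge|U|\log(\varepsilon/4)+\E\log|\partial_UF|^2$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:glue}.}
(a) Condition on $\xi(l)$ for all $l\ne k$. The links are independent, so $\xi(k)$ has conditional covariance at least $\varepsilon I$. Now $F$ is affine in $\xi(k)$ with the known linear part $\partial_kF$. Its conditional variance is thus at least $\varepsilon|\partial_kF|^2$. As $\partial_kF$ is again separately affine, induction gives (a).

(b) Taylor's formula is exact here: $F^0=\sum_{U\subseteq S}\partial_UF\cdot\bigotimes_{k\in U}(\xi^0(k)-\xi(k))$. By the Cauchy--Schwarz inequality,
\[
|F^0|^2\le\Big(\sum_{U\subseteq S}\varepsilon^{|U|}|\partial_UF|^2\Big)\prod_{k\in S}\big(1+|\xi(k)-\xi^0(k)|^2/\varepsilon\big).
\]
By (a), the first factor has mean at most $2^{|S|}\E|F|^2$. Dividing by the product and taking expectations gives (b).

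(c) Under the conditioning of (a), $F$ has the law of $F'+\sqrt\varepsilon\,(\partial_kF)w$, where $w$ is standard normal and independent of $F'$. By Anderson's inequality, $|F|^2$ stochastically dominates $\varepsilon|(\partial_kF)w|^2$. The latter is $\varepsilon|\partial_kF|^2$ times a convex combination of squared standard normal variables $\gamma^2$. The logarithm is concave and $\E\log\gamma^2>-\log4$. This proves (c) for $U=\{k\}$, and induction completes the proof.
\hfill$\square$

\medskip
For $l<t<k$ we have
\[
\partial H(k,l)/\partial\eta_i^{ab}(t)=N^{-1/2}H(k,t)(E_{ii}\otimes E_{ab})H(t,l).
\]
Apply Lemma \ref{lem:glue}(a) to $F=N^{-1/2}H_{ii}(JL,0)$ and $U=\{L,2L,\dots,(J-1)L\}$. Keeping only the derivatives in channel $i$ and summing over the links gives
\begin{equation}\label{eq:prod}
|\partial_UF|^2\ge\prod_{s=1}^JZ_s,\qquad\text{hence}\qquad\E|F|^2\ge\varepsilon^{J-1}\,\E\prod_{s=1}^JZ_s .
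\end{equation}

The $Z_s$ are dependent, and for discrete noise they may vanish, so Jensen's inequality does not yet give a useful bound. We repair this with Lemma \ref{lem:glue}(b). By \eqref{eq:bad}, for large $N$ there are deterministic vectors $\xi^0(k)$, $k\in I_1$, of norm at most $N^2$, at which $Z_1\ge h/2$. Repeat them periodically, and put
\[
V_s=\prod_{k\in I_s}\big(2+2|\xi(k)-\xi^0(k)|^2/\varepsilon\big)\ge1 .
\]
The product $\prod_sZ_s$ is the squared norm of the separately affine array $\bigotimes_sN^{-1/2}H_{ii}(sL,(s-1)L)$. Substituting $\xi^0$ in any set $\mathcal B$ of windows, we get
\[
\E\prod_sZ_s\ge\E\prod_{s\notin\mathcal B}Z_s\prod_{s\in\mathcal B}\frac h{2V_s}.
\]
Average over the $2^J$ sets $\mathcal B$, and then use Jensen's inequality and stationarity:
\[
\E\prod_sZ_s\ge2^{-J}\,\E\prod_s\Big(Z_s+\frac h{2V_s}\Big)\ge2^{-J}\exp\Big(J\,\E\log\Big(Z_1+\frac h{2V_1}\Big)\Big).
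\]
The $L^2$ norm of $\log V_1$ is $O(\log N)$. By \eqref{eq:bad} and the Cauchy--Schwarz inequality,
\[
\E\log\Big(Z_1+\frac h{2V_1}\Big)\ge\log\frac h2-\E\big[\mathbf 1_{\{Z_1<h/2\}}\log V_1\big]\ge\log\frac h2-O\Big(\frac{\log N}{\sqrt N}\Big).
\]
This exceeds $\log(h/4)$ once $N$ passes a bound that does not depend on $J$. By \eqref{eq:h} and \eqref{eq:prod}, $\E|F|^2\ge\varepsilon^{-1}(\varepsilon h/8)^J\ge\varepsilon^{-1}4^J$ for all $J$. An impulse $d(0)$ with identity covariance therefore produces an output of unbounded variance. This proves (ii).

Finally let $\eta$ be Gaussian. Then $Z_1$ is a nonnegative polynomial of degree at most $2L$ in Gaussian variables. The Carbery--Wright inequality \cite{cw} gives $\mathbb P(Z_1\le t\,\E Z_1)\le c_2L\,t^{1/(2L)}$ for $t>0$, with $c_2$ universal. The negative part of $\log Z_1$ is thus bounded in $L^2$ uniformly in large $N$. With \eqref{eq:bad}, this yields $\E\log Z_1\ge\log(h/4)$ for large $N$. By Lemma \ref{lem:glue}(c), \eqref{eq:h} and \eqref{eq:prod},
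\[
\E\log|F|^2\ge J\log2-\log(\varepsilon/4).
\]
Moreover $|F|\le c^2\norm{\Psi(JL,1)}$. A stationary Gaussian process with summable autocorrelation is ergodic. By the Furstenberg--Kesten theorem, $k^{-1}\log\norm{\Psi(k,0)}$ converges almost surely to the limit of its means, which is at least $(\log2)/(2L)$. This proves (iii).
\hfill$\blacksquare$

\medskip
The theorem also identifies the rate of growth or decay.

\begin{corollary}
Let Assumptions \ref{A1}--\ref{A3} hold, let the nodes be identical, and suppose $\rho(\T_{r_*})=1$ for some $r_*>\rho(A_0)$. Then, for every $p>0$,
\[
\lim_{N\to\infty}\limsup_{k\to\infty}\frac1{pk}\log\E\norm{\Psi(k,0)}^p=\log r_* .
\]
For Gaussian $\eta$, the almost sure Lyapunov exponent has the same limit.
\end{corollary}

\noindent{\em Proof.}
Here $\T_r$ does not depend on $N$. By \eqref{eq:trace},
\[
\rho(\T_r)=\limsup_n\Big(\sum_{i,L}r^{-2L}h_i^{(n)}(L)\Big)^{1/n}.
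\]
Only terms with $L>n$ occur, so $r^2\rho(\T_r)$ is nonincreasing. Thus $\rho(\T_r)<1$ for $r>r_*$, and $\rho(\T_r)>1$ for $\rho(A_0)<r<r_*$. Theorem \ref{thm:main}, applied to $(A/r,B/r,C)$, gives the claim for $p\ge2$ and for the Lyapunov exponent. For $p<2$, the upper bound follows from that for $p=2$. The lower bound follows from H\"older's inequality, which bounds the $L^2$ norm by a weighted geometric mean of the $L^p$ and $L^4$ norms.
\hfill$\blacksquare$

\medskip
For identical nodes with $m=1$ and $\Pi(k)\ge0$ for all $k$, the criterion is a norm bound. Let $D=\diag(\sqrt{\Pi(k)})$ on $\ell^2(\mathbb Z)$, and let $\bG_0$ be the convolution operator of $G_0$. Then \eqref{eq:T} reads $\T=D^2\bG_0^\top\bG_0$, so
\begin{equation}\label{eq:norm}
\rho(\T)=\norm{\bG_0D}^2 .
\end{equation}
For $\Pi(k)=\sigma^2\kappa^{|k|}$, this equals $\sigma^2\norm{G_0}_{\mathcal H_2}^2$ at $\kappa=0$ and increases to $\sigma^2\norm{G_0}_{\mathcal H_\infty}^2$ as $\kappa\uparrow1$.

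\subsection{Stabilizability of Identical Agents}

Let $m=1$, and consider $N$ minimally realized copies of a real rational SISO plant $P$ with relative degree $\tau\ge1$. Assume that $P$ has no poles or zeros on the unit circle. Let its unstable poles $p_1,\dots,p_n$, $n\ge1$, be simple, and let $s_1,s_2,\dots$ be its nonminimum phase zeros, counted with multiplicity. A proper LTI controller $K$, in negative feedback, produces commands $v(k)\in\mathbb R^N$. Because of crosstalk, the agents receive $(I+\Delta(k))v(k)$. This is the loop \eqref{eq:loop} with $G=-KP(I+KP)^{-1}$.

Let $\rho_{\min}$ be the infimum of $\rho(\T)$ over the controllers $K_0I_N$ such that the scalar controller $K_0$ stabilizes $P$. It does not depend on $N$. Define
\[
\Theta(z)=\prod_l\frac{z-s_l}{1-\bar s_lz},\qquad t_i=\frac{p_i^\tau}{\Theta(p_i)},\qquad
\Xi=\Big[\frac{p_i\bar p_l}{p_i\bar p_l-1}\Big]_{i,l=1}^n .
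\]
For a positive, even, continuous function $f$ on the circle, with Fourier coefficients $f_k$, define $w(f)\in\mathbb C^n$ by
\[
w_i(f)=t_i\exp\Big(\frac1{2\pi}\int\frac{p_i+e^{j\omega}}{p_i-e^{j\omega}}\log f(\omega)\,\mathrm d\omega\Big).
\]

\begin{theorem}\label{thm:stab}
Let Assumptions \ref{A1}--\ref{A3} hold, and let $P$ be as above.

(i) If $\rho_{\min}<1$, then one scalar controller, used by every agent, achieves mean-square stability for all large $N$.

(ii) If $\rho_{\min}>1$, then for every $c$ and $\alpha$, and all large $N$, no LTI controller whose nominal closed loop satisfies \eqref{eq:class} achieves mean-square stability. This includes centralized controllers.

(iii) If $\Pi(k)\ge0$ for all $k$, then
\begin{equation}\label{eq:dual}
\rho_{\min}=\max\Big\{w(f)^{\mathrm H}\,\Xi^{-1}w(f):\ \sum_k\frac{f_k^2}{\Pi(k)}\le1\Big\},
\end{equation}
where $f$ is positive, even and continuous, and $f_k=0$ whenever $\Pi(k)=0$.
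\end{theorem}

\medskip\noindent{\em Proof.}
Statement (i) follows from Theorem \ref{thm:main}(i).

By the usual interpolation conditions, the stabilizing controllers correspond to $G=-z^{-\tau}\Theta Q$, where $Q$ is a real, stable, proper rational matrix with $Q(p_i)=t_iI$. The scalar function $\tr_NQ$ satisfies the scalar version of these conditions, and $|\tr_NQ|^2\le|Q|^2/N$. For $m=1$, $\T$ has the nonnegative kernel $\Phi(\omega-\theta)|Q(e^{j\theta})|^2/N$. The spectral radius is monotone in such a kernel, so $\rho(\T)\ge\rho_{\min}$ for every stabilizing controller. Theorem \ref{thm:main}(ii) now gives (ii).

For (iii), let $Q$ be scalar, with convolution operator $\mathbf Q$. By \eqref{eq:norm}, $\rho(\T)=\norm{\mathbf QD}^2$. Comparison with one column and with the Hilbert--Schmidt norm gives
\[
\Pi(0)\norm Q_{\mathcal H_2}^2\le\norm{\mathbf QD}^2\le\norm Q_{\mathcal H_2}^2\sum_k\Pi(k).
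\]
Let $\mathcal Q$ be the closed affine set of real $\mathcal H_2$ functions with $Q(p_i)=t_i$. Rational functions are dense in it. Hence $\rho_{\min}$ is the minimum of $\norm{\mathbf QD}^2$ over $\mathcal Q$, attained at some $Q_*\ne0$.

Let $f$ be feasible in \eqref{eq:dual}. Then $(f_k)=Dx$ with $|x|\le1$, so
\[
J_f(Q):=\frac1{2\pi}\int|Q|^2f^2\,\mathrm d\omega\le\norm{\mathbf QD}^2 .
\]
Multiplying $Q$ by the outer function of modulus $f$ turns the minimization of $J_f$ over $\mathcal Q$ into minimum-norm $\mathcal H_2$ interpolation with the data $w_i(f)$. Its value is $w(f)^{\mathrm H}\Xi^{-1}w(f)$, and by symmetry its minimizer is real. The right side of \eqref{eq:dual} is therefore at most $\rho_{\min}$.

It remains to attain equality. By Assumption \ref{A3} and Kolmogorov's formula for the interpolation error, $1/\Phi$ is integrable, so $\Phi>0$ almost everywhere. The operator $(\mathbf Q_*D)(\mathbf Q_*D)^*$ is unitarily equivalent to the integral operator with kernel $|Q_*(e^{j\omega})|\,\Phi(\omega-\theta)\,|Q_*(e^{j\theta})|$, which is positive almost everywhere. By Jentzsch's theorem, its top eigenvalue is simple and has a positive eigenfunction $u$. By uniqueness, $u$ is even.

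Let $x$ be the corresponding unit right singular vector of $\mathbf Q_*D$. Then $Dx$ is the coefficient sequence of a positive multiple $f$ of the convolution $\Phi*(|Q_*|u)$. This $f$ is feasible, and $J_f(Q_*)=\rho_{\min}$. Since the top singular value is simple, $\norm{\mathbf QD}^2$ is differentiable at $Q_*$, with the same derivative as $J_f$. So $Q_*$ is a stationary point of the convex function $J_f$ on $\mathcal Q$, and hence minimizes it. This gives $w(f)^{\mathrm H}\Xi^{-1}w(f)=\rho_{\min}$.
\hfill$\blacksquare$

\medskip
For white noise of variance $\sigma^2$, only constant $f$ are feasible. Then \eqref{eq:dual} becomes the familiar $\mathcal H_2$ limit \cite{braslavsky,qi}, which is $\sigma^2(p_1^2-1)$ for $P=1/(z-p_1)$. The constant $f=\sqrt{\Pi(0)}$ is always feasible. Nonnegative temporal correlation therefore never lowers $\rho_{\min}$ below its white-noise value.

\section{Illustrative Examples}

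\textbf{Example 1}
Let $m=1$ and $\Pi(k)=\sigma^2\kappa^{|k|}$ with $0<\kappa<1$. This is the autocorrelation of a Gauss--Markov process. It is also that of a chain on $\{\pm\sigma\}$ that changes sign with probability $(1-\kappa)/2$. Lemma \ref{lem:ex} covers both.

Take first $N=1$ and $G=1/z$. With the two-state noise, the loop is mean-square stable for all $\sigma<1$. With the Gaussian noise, every term in Wick's formula is nonnegative, so $\E\,\Psi(2k,0)^2\ge\sigma^{4k}(1+2\kappa^2)^k$. That loop is unstable for some $\sigma<1$. Hence no criterion based on $\Pi$ alone can hold for all $N$.

For large $N$, the two noises share one threshold. Let the nodes be $G_0=1/(z-\lambda)$ with $0<|\lambda|<1$. With $t=\sigma^2/\rho(\T)$, the Perron eigenfunction of $\mathcal G\mathcal S$ has even Fourier coefficients $X(k)$ satisfying
\[
(1+\lambda^2)X(k)-\lambda X(k+1)-\lambda X(k-1)=t\,\kappa^{|k|}X(k).
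\]
Up to scale, the decaying solution of these equations for $k\ge0$ is $X(k)=\sum_{n\ge0}a_n(\lambda\kappa^n)^k$, $k\ge-1$, where $a_0=1$ and
\[
a_n=-\frac{t\,\kappa^n\,a_{n-1}}{(1-\kappa^n)(1-\lambda^2\kappa^n)} .
\]
It extends to an even solution exactly when $X(-1)=X(1)$. The limiting critical variance is therefore the smallest positive root $t$ of
\[
\sum_{n\ge0}\frac{(-t)^n\,\kappa^{n(n-1)/2}\,(1-\lambda^2\kappa^{2n})}{\prod_{s=1}^n(1-\kappa^s)(1-\lambda^2\kappa^s)}=0 .
\]
This is a rigorous discrete-time counterpart of the mean-field threshold in \cite{ferraro}. For $\lambda=\kappa=1/2$ the root is approximately $0.527$. The white-noise test would allow $\sigma^2<0.75$, and the $\mathcal H_\infty$ condition only $\sigma^2<0.25$.

\medskip
\textbf{Example 2}
Take the first-order plant $P=1/(z-p_1)$ of \cite{chen}. Let the noise be Gaussian with $\Pi(0)=\sigma^2$, $\Pi(\pm1)=\kappa\sigma^2$ and $\Pi(k)=0$ otherwise, where $0<\kappa<1/2$. The feasible $f$ in \eqref{eq:dual} are multiples of $|1+\gamma e^{-j\omega}|^2$ with $-1<\gamma<1$. Thus
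\[
\rho_{\min}=\sigma^2(p_1^2-1)\max_{-1<\gamma<1}\frac{(1+\gamma/p_1)^4}{(1+\gamma^2)^2+2\gamma^2/\kappa}.
\]
For $p_1=\sqrt2$ and $\kappa=0.4$ the maximum is approximately $1.33$. Correlation over a single step lowers the limiting tolerable variance from $1$ to about $0.75$.

\section{Conclusion}

In this paper we have shown that, for large networks of independent links satisfying Assumptions \ref{A1}--\ref{A3}, one spectral radius decides mean-square stability under temporally correlated multiplicative noise. It depends only on the frequency response and the autocorrelation, and for Gaussian noise it decides almost sure stability as well. For identical SISO agents it yields the large-network stabilizability threshold.

The results are asymptotic in the network size. The proof gives no explicit value of $N_0$, and it does not decide the boundary case $\rho(\T)=1$. The converse does not cover noise that can be interpolated exactly, such as band-limited fading or perfectly correlated channels. Sparse graphs and correlation between different links also remain open.

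\end{document}
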